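# Half the Neurons at a Time: A Short Proof of the Master Theorem Behind the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's proof that the Neural Tangent Kernel (NTK) converges for general architectures rests on his *BP-like Netsor⊤ Master Theorem*. We give a short, self-contained proof of that theorem under its original hypotheses. Nonlinearities and test functions need only be measurable and polynomially bounded, covariances may be singular, and convergence is almost sure. The idea is to look at half of the neurons at a time. An event about one half that is very unlikely for iid Gaussian neurons is also very unlikely for the true ones. This statement passes from one line of a program to the next by Cauchy–Schwarz, and it reduces the theorem to Hoeffding's inequality. The proof also gives the rate $n^{-1/2+\epsilon}$.

## 1 Introduction

Yang [1] computes the infinite-width NTK of a randomly initialized network in two steps.

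**Express.** Write the forward and backward passes as a *tensor program*, a list of matrix multiplications and coordinatewise nonlinearities.

**Converge.** Show that averages over the neurons of such a program converge to explicit Gaussian expectations.

The second step is the Master Theorem [1, Theorems 7.2 and A.6]. It assumes no continuity, which matters because backpropagation through a ReLU applies a step function. Its proof is correspondingly long. It runs two coupled inductions, establishes rank stability, develops Gaussian smoothing estimates, and uses a moment inequality for correlated Gaussians whose proof is deferred to [2]. Yet the conclusion only says that the neurons behave like iid samples. So it is natural to ask:

> *Can the Master Theorem be read off from the law of large numbers for iid samples?*

**Our contributions.** We show that it can, by a change of measure on each half of the neurons. The proof has one induction hypothesis and uses three elementary lemmas, all proved below. The same hypothesis yields the convergence of averages and disposes of singular covariances. No nonlinearity is ever smoothed, differentiated, or compared at two nearby points.

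## 2 Background

The NTK [3] of a network $f(\,\cdot\,;\theta)$ is the Gram kernel of its parameter gradients. In the NTK parametrization, the chain rule writes each entry as a fixed polynomial in quantities $x^\top y/n$, where $x,y\in\mathbb R^n$ are activations or rescaled backpropagated gradients [1, Section 6.1]. The problem is to find the limits of such averages when a weight matrix $W$ is reused many times, both as $W$ and as $W^\top$.

## 3 Related Works

The closest works are [1] and its sequel [2], which treats unrestricted use of transposes with the same core-set method. They build on [4, 5]. We keep their starting point, the Gaussian conditioning technique of Bolthausen [6] and Bayati and Montanari [7]. We also keep Yang's observation that oddness in the readout weights removes the correction term due to the transpose.

The other approaches we know of assume more regularity. Berthier, Montanari and Nguyen [8] remove degeneracies by perturbing Lipschitz nonlinearities. Reeves [9] gives a direct and simple coupling for Lipschitz iterations with positive definite covariance. Golikov and Yang [10] treat non-Gaussian weights with smooth nonlinearities. Ranasinghe, Takahashi and de Abreu [11] allow finitely many jumps in approximate message passing, by reduction to the Lipschitz theorem.

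Rates are also known under regularity assumptions. Rush and Venkataramanan [12] carry concentration bounds through the conditioning argument, and Yang and Littwin [13] obtain rates for pseudo-Lipschitz programs. Optimal Wasserstein bounds appear in [14] for forward passes and in [15] for backward passes. The latter assumes nondegeneracy and excludes ReLU.

Our change of measure has classical ancestors. The induction hypothesis is a variant of Le Cam's contiguity [16], and we verify it by the usual second moment bound on a likelihood ratio. Ben Arous and Guionnet [17] compare dynamics with Gaussian couplings to an iid system through a density. Diaconis and Freedman [18] use the fact that a fraction of the coordinates of a constrained vector, such as a uniform point on a sphere, can have bounded density against a product law. What we add is an induction that carries such a comparison through a whole tensor program.

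## 4 Warmup: One Matrix, Used Once in Each Direction

Let $W$ have iid $\mathcal N(0,1/n)$ entries and let $v\sim\mathcal N(0,I_n)$ be independent of it. Compute $W\mathbf 1$, and then $g=W^\top v$. The Master Theorem treats $v$, $W\mathbf 1$ and $g$ as independent standard Gaussian vectors.

The true vectors always satisfy $\mathbf 1^\top g=v^\top (W\mathbf 1)$, whereas independent ones almost never do. So the true law has no density against the iid law. Indeed, given $v$ and $W\mathbf 1$,

$$g\sim\mathcal N\big(b\mathbf 1,\ \tau^2(I-\mathbf 1\mathbf 1^\top/n)\big),\qquad b=v^\top W\mathbf 1/n,\quad \tau^2=\|v\|^2/n,$$

and this covariance is singular.

Now keep only $n/2$ coordinates. The corresponding block of $I-\mathbf 1\mathbf 1^\top/n$ has eigenvalues $\tfrac12,1,\dots,1$, because the hidden half absorbs the constraint. Replacing this block by the identity costs at most a factor $\sqrt2$ in the density. The remaining errors $b$ and $\tau^2-1$ have size about $n^{-1/2}$, so over $n/2$ coordinates they contribute about $n\cdot(n^{-1/2})^2=1$ to the log-likelihood ratio. Each half is therefore comparable to an iid sample. This is enough, since an average over all neurons is a combination of two half averages.

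## 5 Any Program? The Obstacles and the Plan

**Q1: Can a discontinuous nonlinearity magnify small errors?**

**Q2: What if the vectors fed to a matrix become linearly dependent in the limit?**

Both questions are answered by comparing probabilities of events.

**A1: Regularity never enters.** The event that an average is far from its limit is a Borel event, and it is very unlikely for iid samples.

**A2: Then they are dependent at finite width too.** For iid samples, a violation of the limiting linear relation has probability zero. It is therefore very unlikely in the program.

> **Box 1: Key Idea.** Show, line by line, that whatever is very unlikely for $n/2$ iid samples of the limit law is very unlikely for $n/2$ neurons of the program.

## 6 Netsor⊤ and Its Master Theorem

We recall the setting of [1]. All functions are Borel and do not depend on $n$. A function is *polynomially bounded* if $|\phi(x)|\le C(1+\|x\|^p)$ for some $C,p>0$.

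**Definition 6.1 (Programs).** A Netsor⊤ program starts from a finite set $\mathcal V$ of vectors in $\mathbb R^n$ and a finite set $\mathcal W$ of $n\times n$ matrices. Each of its finitely many lines creates a vector from earlier ones by one of two rules.

- **Nonlin:** $\phi(x^1,\dots,x^k)$, with $\phi:\mathbb R^k\to\mathbb R$ applied coordinatewise.
- **MatMul:** $Ax$, where $A$ is one of the symbols $W,W^\top$ with $W\in\mathcal W$. We call $Ax$ a *product* and $x$ an *argument* of $A$.

The initial vectors and the products are called *G-vars*.

**Setup 6.2 (Sampling).** Each $W$ has iid $\mathcal N(0,\sigma_W^2/n)$ entries. We take $\sigma_W>0$, since a zero matrix can be replaced by the zero nonlinearity, and put $\sigma_{W^\top}=\sigma_W$. The slices $(x_\alpha)_{x\in\mathcal V}$, $\alpha\in[n]$, are iid copies of a Gaussian vector $(Z^x)_{x\in\mathcal V}$ with arbitrary mean and covariance. The matrices are independent of each other and of the initial vectors.

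**Definition 6.3 (Limit variables).** Every vector $x$ gets a real random variable $Z^x$, recursively. For Nonlin,

$$Z^{\phi(x^1,\dots,x^k)}=\phi(Z^{x^1},\dots,Z^{x^k}).$$

The variables of the G-vars are jointly Gaussian. Each $Z^{Ax}$ is centered, satisfies

$$\operatorname{Cov}(Z^{Ax},Z^{Ax'})=\sigma_A^2\,\mathbb E Z^xZ^{x'},\tag{1}$$

and is uncorrelated with the variable of any G-var that is not a product with the same symbol $A$.

**Definition 6.4 (BP-like).** A program is *BP-like* if there is a nonempty family $v$ of initial vectors, centered and independent of the other initial vectors, with the following property. For each $W\in\mathcal W$, the arguments of $W$ do not depend on $v$, and the arguments of $W^\top$ change sign when $v$ is replaced by $-v$.

Call a sequence of events $E_n$ **rare** if, for some $\delta>0$, we have $\Pr(E_n)\le e^{-n^\delta}$ for all large $n$. A finite union of rare events is rare.

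**Theorem 6.5 (BP-like Netsor⊤ Master Theorem).** *Take a BP-like program with polynomially bounded nonlinearities, sampled as in Setup 6.2. For any of its vectors $h^1,\dots,h^k$ and any polynomially bounded $\psi:\mathbb R^k\to\mathbb R$,*

$$\frac1n\sum_{\alpha=1}^n\psi(h^1_\alpha,\dots,h^k_\alpha)\xrightarrow{\ \mathrm{a.s.}\ }\mathbb E\,\psi(Z^{h^1},\dots,Z^{h^k}).$$

*Moreover, for every $\epsilon>0$, the two sides differ by at most $n^{-1/2+\epsilon}$ outside a rare event.*

The first assertion is the main theorem of [1]. It follows from the second by Borel–Cantelli, however the different widths are coupled.

**Back to the NTK.** Suppose the forward and backward passes of a network form such a program, as they do for a ReLU MLP or RNN with an independent centered readout. By Section 2, each NTK entry converges almost surely, with error $O(n^{-1/2+\epsilon})$. The variants with scalar variables and unequal widths, stated separately in Appendices B and C of [1], are not treated here.

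**Guide to the Appendix.** Appendix A proves the three lemmas. Appendix B proves Theorem 6.5.

## 7 Conclusion

The neurons of a tensor program obey exact constraints that iid samples do not, but either half of them is comparable to an iid sample. This comparison survives each matrix multiplication, and it implies the Master Theorem with no assumption of continuity or nondegeneracy.

## References

[1] G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

[2] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685, 2020.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[4] G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

[5] G. Yang. Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

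[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[7] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.

[8] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9, 2020.

[9] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

[10] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[11] K. R. R. Ranasinghe, T. Takahashi, G. T. F. de Abreu. On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256, 2026.

[12] C. Rush, R. Venkataramanan. Finite sample analysis of approximate message passing algorithms. *IEEE Trans. Inf. Theory* 64, 2018.

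[13] G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

[14] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

[15] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

[16] L. Le Cam. Locally asymptotically normal families of distributions. *Univ. California Publ. Statist.* 3, 1960.

[17] G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields* 102, 1995.

[18] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

## Appendix A: Theoretical Tools

The three facts in this appendix are standard.

### A.1 Averages of iid Samples

**Lemma A.1.** *Let $Z$ be a Gaussian vector, $\psi$ polynomially bounded, and $\epsilon>0$. The average of $\psi$ over $k$ iid copies of $Z$, where $n/3\le k\le n$, is within $n^{-1/2+\epsilon}$ of $\mathbb E\psi(Z)$ outside a rare event.*

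*Proof.* Clip $\psi$ to $[-L,L]$ with $L=n^{\epsilon/2}$. By the Gaussian tail bound and a union bound, this changes some sample only on a rare event. By Cauchy–Schwarz, it changes the mean by $o(n^{-1/2})$. By Hoeffding's inequality, the clipped average deviates from its mean by more than $t$ with probability at most $2e^{-kt^2/(2L^2)}$. For $t=\frac12n^{-1/2+\epsilon}$ this is at most $2e^{-n^\epsilon/24}$. ∎

### A.2 Comparing Two Gaussians

**Lemma A.2.** *Let $\nu=\mathcal N(u,\tau^2K)$ and $\mathring\nu=\mathcal N(\mathring u,\mathring\tau^2I)$ on $\mathbb R^k$. Suppose $0\prec K\preceq I$, $\mathring\tau>0$, and $\theta=\tau^2/\mathring\tau^2-1$ satisfies $|\theta|\le\frac12$. Then for every Borel set $B$,*

$$\nu(B)^2\le\frac{\exp\big(k\theta^2+2\|u-\mathring u\|^2/\mathring\tau^2\big)}{\det K}\ \mathring\nu(B).$$

*Proof.* Translate and rescale so that $\mathring u=0$ and $\mathring\tau=1$. Let $p$ and $\mathring p$ be the densities of $\mathcal N(u,\tau^2I)$ and $\mathring\nu$. Since $K^{-1}\succeq I$, the density of $\nu$ is at most $p/\sqrt{\det K}$. Cauchy–Schwarz gives $(\int_Bp)^2\le\mathring\nu(B)\int p^2/\mathring p$, and completing the square gives

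$$\int p^2/\mathring p=(1-\theta^2)^{-k/2}\exp\frac{\|u\|^2}{1-\theta}\le\exp\big(k\theta^2+2\|u\|^2\big).\qquad∎$$

### A.3 Gaussian Conditioning

List the G-vars as $g^1,\dots,g^M$ in order of creation, initial vectors first.

**Lemma A.3** (after [6, 7]). *Let $g^{m+1}=Ah$. Let $P$ and $Q$ be the orthogonal projections onto the spans of the earlier arguments of $A$ and of $A^\top$, respectively. Given $g^1,\dots,g^m$, the matrices $AP$ and $QA$ are known, and*

$$Ah\sim\mathcal N\Big(APh+QA(I-P)h,\ \ \frac{\sigma_A^2}{n}\|(I-P)h\|^2\,(I-Q)\Big).$$

*Proof.* Collect the standardized entries of all matrices in a standard Gaussian vector $\xi$. Each product has the form $g^j=L_j\xi$, where the linear map $L_j$ is determined by $g^1,\dots,g^{j-1}$. Let $R_j$ project orthogonally onto the common kernel of the maps $L_i$ with $i\le j$. We claim that, given $g^1,\dots,g^j$, the vector $(I-R_j)\xi$ is known and $R_j\xi\sim\mathcal N(0,R_j)$.

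Before the first product, $R_j=I$ and the claim holds. Assume it for $j-1$ and condition on $g^1,\dots,g^{j-1}$. Then $R_j$ is known, and the orthogonal components $(R_{j-1}-R_j)\xi$ and $R_j\xi$ are independent. The map $L_j$ kills the range of $R_j$ and is injective on the range of $R_{j-1}-R_j$. So observing $g^j$ amounts to observing the first component, which proves the claim for $j$.

The common kernel at stage $m$ splits over the matrices. Its factor for $A$ is $\{D:DP=0,\ QD=0\}$, with orthogonal projection $D\mapsto(I-Q)D(I-P)$. Thus, conditionally, $A$ has the law of

$$AP+QA(I-P)+(I-Q)\tilde A(I-P),$$

where the first two terms are known and $\tilde A$ is an independent copy of $A$. Apply this to the known vector $h$. ∎

## Appendix B: Proof of Main Theorem

**Comparison with the original proof.** Apart from Gaussian conditioning and the use of oddness, the parts of [1, Appendix G] are replaced as follows.

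| In [1] | Here |
|---|---|
| Joint induction on Moments and CoreSet (Basis, NullAvoid) | One hypothesis, Transfer |
| Zero stability, rank stability, limits of pseudoinverses | Lemma B.1(2) |
| Moment bound for correlated Gaussians from [2], and control of the diagonal of a projection | The determinant identity (5) |
| Gaussian smoothing and uniform moment estimates | Lemma A.2 |

**Notation.** Fix a stage $m\ge|\mathcal V|$. Let $X\in\mathbb R^{n\times m}$ have columns $g^1,\dots,g^m$, and let $Z=(Z^{g^1},\dots,Z^{g^m})$. Let $Y\in\mathbb R^{n\times m}$ have iid rows distributed as $Z$.

A *half* $S$ is either $\{1,\dots,\lfloor n/2\rfloor\}$ or its complement in $[n]$. Subscripts $\alpha$ and $S$ select rows. Constants in $O(\cdot)$ are deterministic and independent of $n$.

A vector $x$ is *available* if it is one of $g^1,\dots,g^m$ or is obtained from them by Nonlin lines alone. Composing those lines gives a polynomially bounded $\phi$ with $x_\alpha=\phi(X_\alpha)$ and $Z^x=\phi(Z)$.

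**The induction hypothesis.**

> **Transfer($m$).** For either half $S$ and any sequence of Borel sets $B_n\subseteq\mathbb R^{S\times m}$: if $\{Y_S\in B_n\}$ is rare, then $\{X_S\in B_n\}$ is rare.

### B.1 Consequences of Transfer

**Lemma B.1.** *Assume Transfer($m$), and let $\psi:\mathbb R^m\to\mathbb R$ be polynomially bounded.*

1. **Averages.** *For every $\epsilon>0$, outside a rare event, the average of $\psi(X_\alpha)$ over either half, and hence over $[n]$, is within $n^{-1/2+\epsilon}$ of $\mathbb E\psi(Z)$.*
2. **Identities.** *If $\psi(Z)=0$ almost surely, then outside a rare event $\psi(X_\alpha)=0$ for all $\alpha\in[n]$.*
3. **Orthogonality.** *If $Ax$ and $A^\top u$ are lines of the program, and $x$ and $A^\top u$ are available, then $\mathbb EZ^{A^\top u}Z^x=0$.*

*Proof.* With $Y$ in place of $X$, part 1 holds on each half by Lemma A.1, and part 2 holds with probability one. Apply Transfer($m$) to each half.

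For part 3, part 1 shows that $u^\top Ax/n=(A^\top u)^\top x/n$ converges in probability to the constant $\mathbb EZ^{A^\top u}Z^x$. One of $u,x$ is an argument of some $W$, and the other is an argument of $W^\top$. So replacing $v$ by $-v$ negates $u^\top Ax/n$, while preserving the law of the inputs. This quantity thus has a symmetric law, and its constant limit is $0$. ∎

Every vector is available at stage $M$. So **Theorem 6.5 is Lemma B.1(1) with $m=M$**, and it remains to prove Transfer($m$) for all $m$.

### B.2 Base Case

For $m=|\mathcal V|$, the matrices $X$ and $Y$ have the same law.

### B.3 Inductive Case: Setup

Assume Transfer($m$), and let $g=g^{m+1}=Ah$. We write down the conditional law of the new column, first in the program and then in the iid model.

Among the earlier arguments of $A$, fix a maximal sublist whose limit variables are linearly independent in $L^2$. Make these vectors the columns of $H$, and put $G=AH$. Do the same for $A^\top$, obtaining $U$ and $V=A^\top U$, with $s$ columns each. These choices do not depend on $n$, and the lists may be empty. Write $Z^H$ and $Z^G$ for the row vectors of limit variables.

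**The program.** Outside a rare event, each omitted argument lies in the column span of $H$ or $U$ respectively, by Identities, and $H^\top H$ and $U^\top U$ are invertible, by Averages. Lemma A.3 then reads

$$g\mid X\ \sim\ \mathcal N\big(Ga+Ub,\ \tau^2(I-Q)\big),\qquad Q=U(U^\top U)^{-1}U^\top,\tag{2}$$

where

$$a=(H^\top H)^{-1}H^\top h,\qquad b=(U^\top U)^{-1}V^\top(h-Ha),\qquad\tau^2=\frac{\sigma_A^2}{n}\|h-Ha\|^2.$$

**The iid model.** Let $Z^H\mathring a$ be the $L^2$ projection of $Z^h$ onto the span of $Z^H$, and put

$$\mathring\tau^2=\sigma_A^2\,\mathbb E(Z^h-Z^H\mathring a)^2.$$

By (1), $Z^g-Z^G\mathring a$ is centered with variance $\mathring\tau^2$. Its covariance with an earlier $Z^{Ax}$ is $\sigma_A^2\,\mathbb E(Z^h-Z^H\mathring a)Z^x=0$. Its covariance with every other coordinate of $Z$ is zero by definition. By joint Gaussianity, it is independent of $Z$.

The columns of $G$ are columns of $X$, so $G\mathring a=Xc$ and $Z^G\mathring a=Zc$ for a fixed $c\in\mathbb R^m$. The iid model at stage $m+1$ is therefore $(Y,y)$, where

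$$y\mid Y\ \sim\ \mathcal N(Yc,\ \mathring\tau^2I).\tag{3}$$

### B.4 Inductive Step: Transfer($m+1$)

Fix a half $S$ and Borel sets $B_n$ such that, for some $\delta\in(0,1)$ and all large $n$,

$$\Pr\big((Y_S,y_S)\in B_n\big)\le e^{-n^\delta}.$$

We must show that $\{(X_S,g_S)\in B_n\}$ is rare.

#### B.4.1 If $\mathring\tau=0$

Here $Z^h=Z^H\mathring a$ almost surely. By Identities, outside a rare event $h=H\mathring a$, and so $g=G\mathring a=Xc$. Also $y=Yc$ by (3). Apply Transfer($m$) to the sets $\{x:(x,xc)\in B_n\}$.

#### B.4.2 If $\mathring\tau>0$

We compare (2) and (3) on $S$ using Lemma A.2. Each of its three factors is bounded below outside a rare event determined by $X$, in (4), (5) and (6) respectively.

**The means and variances nearly agree.** The triple $(a,b,\tau^2)$ is a fixed rational function of the normalized inner products among $h$ and the columns of $H,U,V$. It is smooth near the limits of these inner products, because the limiting Gram matrices of $H$ and $U$ are invertible. Its value at the limits is $(\mathring a,0,\mathring\tau^2)$, where the $0$ comes from Orthogonality. By Averages with $\epsilon=\delta/4$,

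$$(a,b,\tau^2)=(\mathring a,0,\mathring\tau^2)+O(n^{-1/2+\delta/4}).$$

The columns of $G$ and $U$ have norm $O(\sqrt n)$, again by Averages. Hence

$$\|Ga+Ub-Xc\|^2+n\,(\tau^2/\mathring\tau^2-1)^2=O(n^{\delta/2}).\tag{4}$$

**The other half absorbs the constraints.** The $S\times S$ block of $I-Q$ is $K=I-U_S(U^\top U)^{-1}U_S^\top$, and $0\preceq K\preceq I$. Use $\det(I-CD)=\det(I-DC)$ and $U^\top U=U_S^\top U_S+U_{S^c}^\top U_{S^c}$ to get

$$\det K=\frac{\det(U_{S^c}^\top U_{S^c}/n)}{\det(U^\top U/n)}\ \ge\ 2^{-s-1}.\tag{5}$$

The inequality holds by Averages: the $s\times s$ matrix in the denominator approaches an invertible limit, and the one in the numerator approaches half of that limit.

**The iid model is still unlikely to hit $B_n$.** For $x\in\mathbb R^{S\times m}$, define the Borel function

$$q_n(x)=\Pr\big((x,\ xc+\mathring\tau\zeta)\in B_n\big),\qquad\zeta\sim\mathcal N(0,I_S).$$

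By (3), $\mathbb Eq_n(Y_S)\le e^{-n^\delta}$. By Markov's inequality, $\{q_n(Y_S)>\exp(-\frac12n^\delta)\}$ is rare. So Transfer($m$) gives, outside a rare event,

$$q_n(X_S)\le\exp(-\tfrac12n^\delta).\tag{6}$$

**Putting them together.** Condition on $X$, outside the rare event on which one of (2), (4), (5), (6) fails. Apply Lemma A.2 to

$$\nu=\mathcal N\big((Ga+Ub)_S,\ \tau^2K\big),\qquad\mathring\nu=\mathcal N(X_Sc,\ \mathring\tau^2I),\qquad B=\{w:(X_S,w)\in B_n\}.$$

Its hypotheses hold for large $n$ by (4) and (5), and $\mathring\nu(B)=q_n(X_S)$. We obtain

$$\Pr\big((X_S,g_S)\in B_n\ \big|\ X\big)^2\le2^{s+1}\exp\big(O(n^{\delta/2})-\tfrac12n^\delta\big).$$

Take square roots, average over $X$, and add the probability of the excluded event. This shows that $\{(X_S,g_S)\in B_n\}$ is rare. Transfer($m+1$) follows, and with it Theorem 6.5. ∎

**Remark B.2 (The wording of BP-like).** The BP-like condition was used only for Orthogonality. Definition A.3 of [1] states oddness with the other G-vars held fixed. We have read this as the other *initial* vectors, as is needed for backpropagation through several matrices to qualify.

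Suppose one instead freezes the intermediate G-vars too, with the arguments of each $W$ computed without $v$. Then Lemma B.1(3) holds directly. If $A=W^\top$, negating only the variables $Z^v$ preserves the law of $Z$ and negates $Z^{Wu}Z^x$. If $A=W$, any transposed product used to compute $x$ has an argument that is both odd in $v$ and free of $v$, hence zero. So $Z^x$ is independent of the centered variable $Z^{W^\top u}$. The theorem therefore holds under either reading.
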